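# Rank-one forms are least favourable: exact maximum bias of Welsch M- and S-estimators in Gaussian functional quadratic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust estimators for functional quadratic regression apply a bounded loss to a quadratic polynomial in $p$ principal component scores. The classical formulas for the maximum bias do not cover them, because the regressors are not elliptical. We solve the underlying extremal problem. Among all quadratic polynomials $Q$ of a Gaussian vector with a given variance, in any dimension, $\mathbb E\exp(-Q^2/2)$ is largest for a shifted multiple of one squared normal variable.

For Gaussian covariates, normal errors and the Welsch loss, this gives the exact maximum bias of the $M$- and $S$-functionals in the prediction metric. The curve is the same for every $p$ when the directions are fixed and span the model. It is also the limit, as $p\to\infty$, for the complete procedure based on spherical principal components. For $MM$-functionals we obtain bounds that coincide under an explicit condition. For a class of losses that includes the bisquare, the same formula is an upper bound. In the Hilbert–Schmidt norm, by contrast, the complete procedure can break down at contamination $1/(p+1)$.

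## 1 Introduction

The functional quadratic model of Yao and Müller (2010) adds a quadratic form in the predictor curve to the functional linear model. It is usually fitted by least squares on the leading principal component scores and their products (Horváth and Reeder, 2013). Boente and Parada (2022) made both steps robust, combining robust principal directions with the $S$- and $MM$-estimators of Rousseeuw and Yohai (1984) and Yohai (1987). Their theory concerns Fisher-consistency, while resistance to outliers is assessed by simulation. How much damage a given fraction of outliers can do, and how this depends on the number of components, was left open.

The standard answer to such a question is the maximum bias curve. Martin, Yohai and Zamar (1989) computed it for $S$-estimators in linear regression, and Berrendero, Mendes and Tyler (2007) studied $MM$-estimators. These computations use elliptical regressors, for which all directions of bias are equivalent. For other regressors one has to find the worst direction (Berrendero and Zamar, 2001). Work on minimax rates under contamination, such as Chen, Gao and Ren (2016) and Diakonikolas et al. (2026), determines errors in linear regression up to constants and does not give these curves.

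In the quadratic model, finding the worst direction means finding the most concentrated quadratic polynomial of a Gaussian vector with a given variance. This problem is not convex. Its dimension is unbounded, the eigenvalues may have either sign, and linear terms are allowed.

Carbery and Wright (2001) bound the concentration up to a constant, and Götze et al. (2019) do the same for the densities of non-negative forms. Sharp extremal results for non-negative forms were obtained by Székely and Bakirov (2003), for probabilities under a fixed mean, and by Bartczak, Nayar and Zwara (2021), for the largest entropy under a fixed variance. We know of no earlier sharp result that covers the problem at hand.

In this paper we solve it for the Gaussian kernel, at every value of the variance. The extremal polynomial has rank one. With normal errors, the Gaussian kernel corresponds to the Welsch loss $1-e^{-t^2/2}$ (Holland and Welsch, 1977). For this loss and Gaussian covariates, outliers placed on a parabola in a single score therefore do as much damage as any contamination of all the scores together.

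The paper is organized as follows. Section 2 describes the model and the functionals. Section 3 states the inequality and the bias results, first for fixed and then for estimated directions. Section 4 compares the linear and quadratic models, and Section 5 contains final comments. Proofs are given in the Appendix.

## 2 Model and estimators

Let $X$ be a random element of $L^2(0,1)$ with mean $\mu$ and covariance operator $\Gamma$. We use the centred form of the model,
$$
y=f_0(X)+\sigma_0 e,\qquad f_0(x)=\alpha_0+\langle\beta_0,x-\mu\rangle+\langle x-\mu,\Upsilon_0(x-\mu)\rangle ,
$$
where $\beta_0\in L^2(0,1)$ and $\Upsilon_0$ is self-adjoint and Hilbert–Schmidt. The law of $(X,y)$ is denoted $P_0$. We measure everything in units of $\sigma_0$, so $\sigma_0=1$.

### 2.1 Principal directions

For a finite-dimensional subspace $V$, let $\mathcal Q(V)$ be the space of polynomials of degree at most two in the scores $\langle u,x\rangle$, $u\in V$.

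The subspace may be fixed or estimated. In the second case we use the spherical principal components of Locantore et al. (1999). Given a law $P$, let $m$ be the spatial median of $X$ and put
$$
\Gamma^{\rm s}(P)=\mathbb E_P\frac{(X-m)\otimes(X-m)}{\|X-m\|^2},
$$
with $0/0=0$. Then $V_p(P)$ is the span of $p$ leading eigenfunctions of $\Gamma^{\rm s}(P)$.

### 2.2 The regression functionals

Let $\rho$ be a loss with supremum one. Write $\chi=1-\rho$ and
$$
L_P(f,s)=\mathbb E_P\,\chi\Big(\frac{y-f(X)}{s}\Big).
$$
We consider three functionals with values in $\mathcal Q(V)$.

- The $M$-functional $T_s$ maximizes $L_P(\cdot,s)$ for a fixed $s>0$. This is the functional whose Fisher-consistency is studied by Boente and Parada (2022).
- The $S$-functional $T_{\rm S}$ minimizes over $f$ the solution $s$ of $L_P(f,s)=1/2$. The minimal scale is denoted $\widehat s(P)$.
- The $MM$-functional $T_{\rm MM}$ maximizes $L_P(\cdot,c\,\widehat s(P))$, where $c\ge1$ is a tuning constant.

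### 2.3 Bias

If $f$ has parameters $(\alpha,\beta,\Upsilon)$, its bias $d(f)$ in the prediction metric is given by
$$
d(f)^2=\operatorname{Var}_{P_0}\{f(X)-f_0(X)\}
=\|\Gamma^{1/2}(\beta-\beta_0)\|^2+2\|\Gamma^{1/2}(\Upsilon-\Upsilon_0)\Gamma^{1/2}\|_{\rm HS}^2 .
$$
This is the usual invariant bias of the slopes, applied to the linear and quadratic terms together. The maximum bias of a functional $T$ is
$$
B(T,\varepsilon)=\sup\{d(T(P)):P=(1-\varepsilon)P_0+\varepsilon P^*\}.
$$
The supremum runs over all laws $P^*$ of $(X,y)$, and over all solutions when $T(P)$ is not unique.

## 3 Maximum bias

### 3.1 An extremal inequality

Let $g,g_1,g_2,\dots$ be independent standard normal variables, and define
$$
\Lambda(v)=\max_{a\in\mathbb R}\ \mathbb E\exp\Big\{-\tfrac12\big(\sqrt{v/2}\,g^2-a\big)^2\Big\},\qquad v\ge0 .
$$
By Lemma 6.1, $\Lambda$ is continuous and decreases strictly from $1$ to $0$.

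After a rotation, any quadratic polynomial of a Gaussian vector can be written as
$$
Q=a+\sum_j\{t_j(g_j^2-1)+b_jg_j\},\qquad \operatorname{Var}Q=\sum_j(2t_j^2+b_j^2)<\infty. \tag{1}
$$
The same holds for $f(X)-f_0(X)$ when $X$ is a Gaussian process.

**Theorem 3.1.** *Every $Q$ of the form (1) satisfies*
$$
\mathbb E\,e^{-Q^2/2}\le\Lambda(\operatorname{Var}Q).
$$
*If $\operatorname{Var}Q>0$, equality holds exactly when only one $t_j$ is non-zero, all the $b_j$ vanish, and the shift is optimal.*

**Remark 3.1.** The freedom to shift is essential. For large $v$, the centred rank-one form $\sqrt{v/2}\,(g^2-1)$ gives a value of order $v^{-1/2}$, while $\sqrt v\,g_1g_2$ gives one of order $v^{-1/2}\log v$. So the theorem cannot come from a comparison of centred forms.

**Remark 3.2.** The theorem also gives the exact separation between two quadratic models with Gaussian covariates and normal errors. If their densities are $p_f$ and $p_{f_0}$, and $0<r<1$, then
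$$
\int p_f^{\,r}p_{f_0}^{1-r}=\mathbb E\,e^{-r(1-r)(f-f_0)^2(X)/2}\le\Lambda\big(r(1-r)\,d(f)^2\big).
$$
The bound is attained at every value of $d(f)$. The case $r=1/2$ is the Hellinger affinity.

### 3.2 Maximum bias for fixed directions

We use the following assumptions.

**C1.** The process $X$ is Gaussian, and $e\sim N(0,1)$ is independent of $X$.

**C2.** The function $\rho$ is even, continuous and non-decreasing on $[0,\infty)$, with $\rho(0)=0$ and $\rho(\infty)=1$. The function $t\mapsto\chi(\sqrt t)$ is log-concave on $[0,\infty)$.

Both the Welsch loss and the bisquare loss, for which $\chi(t)=(1-t^2)_+^3$, satisfy C2. Put
$$
A(s)=\mathbb E\chi(e/s),\qquad \tau(s)=\frac{sA'(s)}{A(s)},\qquad
b(s,\varepsilon)^2=\frac1{\tau(s)}\,\Lambda^{-1}\Big(1-\frac{\varepsilon}{(1-\varepsilon)A(s)}\Big),
$$
with $b=\infty$ if the argument of $\Lambda^{-1}$ is not positive. For $\varepsilon<1/2$, define $\underline s$ and $\overline s$ by
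$$
(1-\varepsilon)A(\underline s)=\tfrac12-\varepsilon,\qquad (1-\varepsilon)A(\overline s)=\tfrac12 .
$$
For the Welsch loss, $A(s)=s/\sqrt{1+s^2}$ and $\tau(s)=1/(1+s^2)$. Statements about $T_s$ refer to pairs $(s,\varepsilon)$ with $b(s,\varepsilon)<\infty$.

**Theorem 3.2.** *Assume C1 and C2, and let $0<\varepsilon<1/2$. Let $V$ be a fixed subspace of any dimension $p\ge1$ on which $\Gamma$ is positive definite, and suppose that $f_0\in\mathcal Q(V)$.*

*(a) We have*
$$
B(T_s,\varepsilon)\le b(s,\varepsilon),\qquad B(T_{\rm S},\varepsilon)\le b(\overline s,\varepsilon),\qquad B(T_{\rm MM},\varepsilon)\le\sup_{\underline s\le s\le\overline s}b(cs,\varepsilon).
$$

*(b) For the Welsch loss, the first two bounds are equalities. In particular,*
$$
B(T_{\rm S},\varepsilon)^2=\frac{4(1-\varepsilon)^2}{(1-2\varepsilon)(3-2\varepsilon)}\;\Lambda^{-1}(1-2\varepsilon). \tag{2}
$$
*For this loss, $B(T_{\rm MM},\varepsilon)\ge b(c\overline s,\varepsilon)$ whenever $b(c\overline s,\varepsilon)>b(\overline s,\varepsilon)$.*

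*(c) For every loss satisfying C2, the ratio of the two sides in each of the first two bounds tends to one as $\varepsilon\to0$.*

**Remark 3.3.** For the Welsch loss, $B(T_{\rm MM},\varepsilon)=b(c\overline s,\varepsilon)$ when the condition in (b) holds and the supremum in (a) is attained at $\overline s$. Both conditions hold for small $\varepsilon$ if $c\ge\sqrt3$, that is, for Gaussian efficiencies of $65\%$ or more.

Indeed, $\underline s$ and $\overline s$ tend to $1/\sqrt3$. By Lemma 6.1, $b(s,\varepsilon)^2/\varepsilon$ converges locally uniformly, with its almost everywhere derivative, to $2(1+s^2)^{3/2}/s$. For $s\ge1$ this limit has a positive derivative and exceeds its value at $1/\sqrt3$.

### 3.3 Maximum bias for estimated directions

The outliers may now move the centre and the principal directions as well, and $f_0$ may involve infinitely many components. We add one assumption.

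**C3.** The operator $\Gamma$ is injective, with simple eigenvalues $\gamma_1>\gamma_2>\cdots$ and eigenfunctions $\phi_j$.

Write $B_p$ for the maximum bias when $V=V_p(P)$.

**Theorem 3.3.** *Assume C1–C3 and let $0<\varepsilon<1/2$. For arbitrary $\beta_0$ and $\Upsilon_0$, the bounds in Theorem 3.2(a) hold for $\limsup_{p\to\infty}B_p$. For the Welsch loss,*
$$
\lim_{p\to\infty}B_p(T_s,\varepsilon)=b(s,\varepsilon),\qquad \lim_{p\to\infty}B_p(T_{\rm S},\varepsilon)=b(\overline s,\varepsilon),
$$
*and $\liminf_{p\to\infty}B_p(T_{\rm MM},\varepsilon)\ge b(c\overline s,\varepsilon)$ whenever $b(c\overline s,\varepsilon)>b(\overline s,\varepsilon)$.*

Thus estimating the directions adds nothing to these curves in the limit, although the individual directions have a low breakdown point (Gervini, 2008). The next result shows that the choice of metric matters.

**Proposition 3.4.** *Assume C1–C3. Suppose that $f_0$ depends only on the first $p-1$ scores and that $1/(p+1)\le\varepsilon<1/2$. For the $S$- and $MM$-functionals with $V=V_p(P)$, the error $\|\Upsilon(P)-\Upsilon_0\|_{\rm HS}$ is unbounded over the contamination neighbourhood.*

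## 4 Comparison with the linear model

In the Gaussian linear model, the curve of Martin, Yohai and Zamar (1989) for the Welsch loss is (2) with $\Lambda(v)$ replaced by $(1+v)^{-1/2}$. The following approximate values of $B(T_{\rm S},\varepsilon)$ come from one-dimensional quadrature and are not used in any proof.

| $\varepsilon$ | 0.05 | 0.10 | 0.20 | 0.30 |
|---|---|---|---|---|
| Linear model | 0.57 | 0.90 | 1.7 | 3.3 |
| Quadratic model | 0.72 | 1.4 | 3.8 | 12 |

Both curves behave like $4\sqrt{\varepsilon/3}$ as $\varepsilon\to0$. As $\varepsilon\to1/2$, the linear curve is asymptotic to $2^{-1/2}(1-2\varepsilon)^{-3/2}$. By Lemma 6.1, the quadratic curve is asymptotic to $2^{-1/2}C_*^2(1-2\varepsilon)^{-5/2}$, where
$$
C_*=\frac{2^{1/4}}{\sqrt{2\pi}}\max_a\int e^{-(x^2-a)^2/2}\,dx\approx1.21 .
$$

## 5 Final comments

For Gaussian covariates, normal errors and the Welsch loss, the first quadratic term raises the maximum bias of the $M$- and $S$-functionals and changes the rate at which the latter explodes. Further components and their interactions add nothing.

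All the results concern functionals, not finite samples. For the bisquare loss we have proved an upper bound that does not depend on $p$ and is asymptotically exact for small $\varepsilon$, but we have not found the exact curve. The general $MM$ curve, elliptical covariates and polynomials of higher degree also remain open.

## 6 Appendix

We use the following result of Borell (1973) twice.

**(B)** If $h$ is a non-zero, integrable, log-concave function on $(0,\infty)$, then
$$
r\mapsto\frac{\int_0^\infty x^{r-1}h(x)\,dx}{\int_0^\infty x^{r-1}e^{-x}\,dx}
$$
is log-concave on $(0,\infty)$.

The proof of Theorem 3.1 is variational. As in Székely and Bakirov (2003), differentiation with respect to an eigenvalue adds an independent exponential variable. We optimize over a larger class of infinitely divisible laws, of the kind studied by Bondesson (1992), because this gives stronger first-order conditions.

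### 6.1 A larger class and some identities

For real $t$ and imaginary $z$, put
$$
R_t(z)=\frac1{1-2tz},\qquad \ell_t(z)=-\tfrac12\log(1-2tz)-tz .
$$
We will use
$$
\partial_t\ell_t=2tz^2R_t=z(R_t-1),\qquad \partial_tR_t=2zR_t^2,\qquad R_t^j-1=2tz(R_t+\dots+R_t^j).
$$

Call $(a,\lambda_1,\lambda_2,\nu)$ *admissible* if $\lambda_2\le0\le\lambda_1$ and $\nu$ is a finite positive measure on $[\lambda_2,\lambda_1]$. These parameters define a random variable $Q$ by
$$
\log\mathbb Ee^{zQ}=az+\ell_{\lambda_1}+\ell_{\lambda_2}+\frac{z^2}2\int R_t\,\nu(dt).
$$
Indeed, $z^2R_t/2$ is the cumulant function of a centred compound Poisson law with exponential jumps if $t\ne0$, and of a normal law if $t=0$. The mean of $Q$ is $a$ and its variance is $v=2\lambda_1^2+2\lambda_2^2+\nu(\mathbb R)$. The class is closed under shifts, rescaling and change of sign.

Every form (1) is admissible. The term $t(g^2-1)+bg$ has cumulant function $\ell_t+b^2z^2R_t/2$. Take $\lambda_1=\max(0,\sup_jt_j)$ and $\lambda_2=\min(0,\inf_jt_j)$. The remaining eigenvalues enter $\nu$ through $\ell_t=(z^2/2)\int_0^t4uR_u\,du$, and the $b_j^2$ enter as atoms.

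Let $K(z)=z^2/2+\log\mathbb Ee^{zQ}$. Then
$$
K'=a+z(1+N),\qquad N=2\lambda_1^2R_{\lambda_1}+2\lambda_2^2R_{\lambda_2}+\tfrac12\int(R_t+R_t^2)\,\nu(dt),\qquad N(0)=v .
$$
For a function $r$ of polynomial growth on the imaginary axis, write
$$
[r]=\frac1{\sqrt{2\pi}}\int r(ix)\,e^{K(ix)}\,dx,\qquad F=[1]=\mathbb Ee^{-Q^2/2}.
$$
All brackets below are real. The bound $|e^{K(ix)}|\le e^{-x^2/2}$ justifies differentiation under the integral. Integration by parts gives
$$
[r'+rK']=0. \tag{3}
$$

Suppose from now on that $v>0$ and that the shift $a$ maximizes $F$. Then $[z]=0$. For $t\neq0$, $[R_t]$ is the value of $F$ after adding $2t$ times an independent standard exponential variable to $Q$, so $[R_t]<F$. Hence
$$
[z^2R_t]=\frac{[R_t]-F}{4t^2}<0,\qquad t\ne0. \tag{4}
$$
Define
$$
\theta=-\frac{[z^2N]}{v},\qquad Y(r)=[z^2r]+\theta\,r(0),\qquad \eta(t)=Y(R_t),\qquad \Delta=-\eta(0).
$$
Thus $Y$ is linear, $Y(N)=0$ and $Y(1)=-\Delta$. When $Q-a$ is rescaled, $dF/dv=-\theta/2$. We also have
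$$
Y(R_t^2)=\eta+t\eta',\qquad Y(R_t^3)=\eta+2t\eta'+t^2\eta''/2. \tag{5}
$$

Taking $r=z$ in (3) gives
$$
F=\theta(1+v)+\Delta. \tag{6}
$$
Next write $R=R_t$, and take $r=z(R-1)$ and $r=z(R^2-1)$. Their derivatives are
$$
4tz+4t^2z^2(2R+R^2)\qquad\text{and}\qquad 8tz+4t^2z^2(4R+3R^2+2R^3).
$$
With $q(t)=\theta(12t^2+2at)-\Delta$, identity (3) becomes
$$
Y\big(4t^2(2R+R^2)+(1+2at)R+RN\big)=q(t), \tag{7}
$$
$$
Y\big(4t^2(4R+3R^2+2R^3)+2at(R+R^2)+R^2+R^2N\big)=2q(t)+12\theta t^2+\Delta. \tag{8}
$$

Suppose finally that $\nu=0$ and that $\eta(\lambda_j)=0$ for each non-zero $\lambda_j$. For these $j$, put $D_j=Y(R_{\lambda_j}^2)=\lambda_j\eta'(\lambda_j)$. We use (3) with $r=1$, and (7) with $R_tR_u=(tR_t-uR_u)/(t-u)$, to obtain
$$
aF=4\theta(\lambda_1^3+\lambda_2^3),\qquad 6\lambda_j^2D_j=q(\lambda_j). \tag{9}
$$

**Lemma 6.1.** *The function $\Lambda$ is continuous and strictly decreasing, while $(1+2v)^{1/4}\Lambda(v)$ is strictly increasing. As $v\to\infty$, $v^{1/4}\Lambda(v)\to C_*$. The function $\Lambda$ is locally Lipschitz on $(0,\infty)$, and its almost everywhere derivative tends to $-1/2$ as $v\to0$.*

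*Proof.* Let $Q=a+\lambda(g^2-1)$, with $\lambda>0$, $v=2\lambda^2$ and an optimal shift. Since $N=vR_\lambda$, we have $\eta(\lambda)=0$. By (4), $\theta>0$.

The number $m_j=[R_\lambda^j]$ is the value of $F$ when $g^2$ is replaced by a chi-squared variable with $1+2j$ degrees of freedom. So $m_j>0$, and (B) gives $m_0m_2\le m_1^2$. Expanding $R_\lambda^j$, we find
$$
m_0=F,\qquad m_1=F-4\theta\lambda^2,\qquad m_2=F-12\theta\lambda^2+4\lambda^2D_1 .
$$
Together with (9), these relations give $0<a<\lambda$ and $D_1\le\theta(1+a/\lambda)$. Therefore
$$
\Delta=\theta(12\lambda^2+2a\lambda)-6\lambda^2D_1\ge\theta(6\lambda^2-4a\lambda)>\theta v .
$$
By (6), $F>\theta(1+2v)$. So under rescaling $F$ has a negative derivative in $v$, and $(1+2v)^{1/4}F$ has a positive one.

The rescaled value of $F$ is a lower bound for $\Lambda$ that touches it at $v$, and $\Lambda$ is Lipschitz in $\lambda$. Hence, on any compact subinterval of $(0,\infty)$, $\Lambda$ attains its maximum only at the left end, and $(1+2v)^{1/4}\Lambda$ only at the right end. This proves both monotonicity claims.

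Where $\Lambda$ is differentiable, $\Lambda'=-\theta/2$, and $\theta=-[z^2R_\lambda]\to1$ as $\lambda\to0$. The limit at infinity follows by monotone convergence in
$$
\sqrt{2\pi\lambda}\,\Lambda(v)=\sup_a\int e^{-(x^2-a)^2/2-x^2/(2\lambda)}\,dx. \qquad\square
$$

### 6.2 Proof of Theorem 3.1

Fix $v_0>0$ and maximize $(1+2v)^{1/4}F$ over admissible parameters with $v\le v_0$. A maximizer exists: the parameters $(\lambda_1,\lambda_2,\nu)$ range over a weakly compact set, $F$ is continuous, and $F\to0$ uniformly as $|a|\to\infty$. By Lemma 6.1 the maximum exceeds one, so any maximizer has $v>0$.

We show that every maximizer has $\nu=0$ and only one non-zero $\lambda_j$. Lemma 6.1 then shows that the maximum is $(1+2v_0)^{1/4}\Lambda(v_0)$. This proves the inequality and its equality case.

**Step 1: first-order conditions.** Shrinking $Q-a$ cannot increase the objective, so $F\ge\theta(1+2v)$. By (6),
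$$
\Delta\ge\theta v. \tag{10}
$$

Consider a one-sided admissible perturbation with $\dot K=z^2r/2$, and hence $\dot v=r(0)$. After rescaling to restore the variance, $F$ cannot increase. This gives $Y(r)\le0$.

Adding mass to $\nu$ at $t$ shows that $\eta\le0$ on $[\lambda_2,\lambda_1]$. Multiplying $\nu$ by a constant below one shows that $\int\eta\,d\nu\ge0$. So $\eta$ vanishes on the support of $\nu$.

If $\lambda_j\ne0$ and $\eta(\lambda_j)<0$, then $\nu$ has no mass near $\lambda_j$. Moving $\lambda_j$ towards zero is then admissible and gives $\eta(\lambda_j)\ge0$, a contradiction. Thus $\eta(\lambda_j)=0$ for each non-zero $\lambda_j$.

If $\lambda_1=\lambda_2=0$, then $N=v$, so $\Delta=0$ and $\theta=F/(1+v)>0$. This contradicts (10). Hence some $\lambda_j$ is non-zero, and (4) and (10) give $\theta>0$ and $\Delta>0$.

The function $\eta$ is continuous, negative at zero, and real analytic away from zero. It therefore has finitely many zeros in $[\lambda_2,\lambda_1]$. So $\nu$ is a finite sum of atoms at non-zero points.

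At each atom $t$ we have $\eta'(t)=0$ and $\eta''(t)\le0$. This is clear at an interior point. At an endpoint, $\eta\le0$ on the interval gives $t\eta'(t)\ge0$. Moving the endpoint and its atom outwards together gives $t\eta'(t)\le0$. So the zero is at least double, and $\eta''(t)\le0$ follows from the sign of $\eta$ on one side.

**Step 2: $\nu$ has no atoms.** Suppose that $\nu$ has mass $4t^2m>0$ at $t$. Let $\iota=1$ if $t$ is an endpoint and $\iota=0$ otherwise. Write $R=R_t$ and $Y_j=Y(R^j)$. By Step 1 and (5),
$$
Y_1=Y_2=0,\qquad Y_3\le0 .
$$
The part of $N$ with a pole at $1/(2t)$ is $2\iota t^2R+2t^2m(R+R^2)$. By partial fractions and Step 1, $Y$ vanishes on the product of any other term of $N$ with $R$ or $R^2$. So (7) and (8) read
$$
2t^2mY_3=q(t),\qquad 2t^2\{(4+\iota+m)Y_3+mY_4\}=2q(t)+12\theta t^2+\Delta .
$$
Eliminating $q(t)$, we get
$$
mY_4=6\theta+\frac{\Delta}{2t^2}+(m-4-\iota)Y_3. \tag{11}
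$$

Now move the atom to $t+h$ and the mean to $a-mh$, where $h$ is small and has the sign of $t$. If $\iota=1$, move the endpoint too, and reduce the mass of the atom by $2\{(t+h)^2-t^2\}$. This perturbation is admissible and keeps $v$ fixed. At $h=0$,
$$
\dot K=mz(R^2-2R)=-mz+4t^2mz^3R^2,\qquad \ddot K=4mz^2R(R-1)^2-4\iota tz^3R^2 .
$$
Since $[z^3R^2]=\eta'(t)/2=0$, we have $\dot F=[\dot K]=0$. By (11),
$$
\begin{aligned}
\ddot F=[\ddot K+\dot K^2]&=4mY_3+m^2(Y_4-4Y_3-\theta)\\
&=m\Big\{6\theta+\frac{\Delta}{2t^2}-m\theta-(3m+\iota)Y_3\Big\}.
\end{aligned}
$$
As $4t^2m\le v$, (10) gives $m\theta\le\Delta/(4t^2)$. Thus $\ddot F>0$, which contradicts maximality. Hence $\nu=0$.

**Step 3: a lower bound on $D_j$.** Suppose that $\lambda_2<0<\lambda_1$. We claim that
$$
D_j>D:=\frac{\theta\Delta}{\theta+\Delta},\qquad j=1,2. \tag{12}
$$

First we compare the two eigenvalues. If $\lambda_1\ge|\lambda_2|$, then $a\ge0$ by (9). Step 1 gives $D_2\ge0$, so by (9) and (10),
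$$
0\le q(\lambda_2)\le\theta(12\lambda_2^2-v).
$$
This means $\lambda_1^2\le5\lambda_2^2$. By symmetry, each $|\lambda_j|$ is always at most $\sqrt5$ times the other.

By symmetry again, it suffices to prove (12) for $j=1$. Write $\lambda=\lambda_1$ and $\kappa=|\lambda_2|\le\sqrt5\,\lambda$. Put $k(t)=\theta-\eta(t)$ and $k_0=\theta+\Delta$. On $(0,\lambda)$, identity (7) is the differential equation
$$
4t^3k'+(1+2at+12t^2)k+n(t)(k-\theta)=k_0,\qquad n(t)=\frac{2\lambda^2t}{t-\lambda}+\frac{2\kappa^2t}{t+\kappa}.
$$
We compare $k$ with $\bar k(t)=k_0/(1+\xi t)$, where $\xi=\Delta/(\theta\lambda)$. The two functions agree at $0$ and at $\lambda$. Their difference $\psi=\bar k-k$ satisfies
$$
4t^3\psi'+\{1+2at+12t^2+n(t)\}\psi=\frac{k_0t}{1+\xi t}\,\omega(t), \tag{13}
$$
where
$$
\omega(t)=2a-\xi+12t-\frac{4\xi t^2}{1+\xi t}+\frac{2\theta\xi}{k_0}\Big\{\frac{\kappa^2(\lambda-t)}{t+\kappa}-\lambda^2\Big\}.
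$$
The derivative of $4\xi t^2/(1+\xi t)$ is at most $4$, and $\theta\xi/k_0\le1/\lambda$. Hence
$$
\omega(\lambda)-\omega(t)\ge(8-2\kappa/\lambda)(\lambda-t)>0,\qquad 0<t<\lambda .
$$

Let $w>0$ be an integrating factor for (13), so that $w'/w=\{1+2at+12t^2+n(t)\}/(4t^3)$. Near zero, $\log w\sim-1/(8t^2)$. Near $\lambda$, $w$ is of order $(\lambda-t)^{1/2}$. So $w\psi$ tends to zero at both ends of the interval. If $\omega(\lambda)\le0$, then $w\psi$ would be strictly decreasing, which is impossible. Thus $\omega(\lambda)>0$.

Letting $t\uparrow\lambda$ in (13) gives $6\lambda^3\psi'(\lambda)>0$. Therefore
$$
D_1=-\lambda k'(\lambda)>-\lambda\bar k'(\lambda)=D,
$$
which is (12).

**Step 4: only one eigenvalue is non-zero.** Still assuming $\lambda_2<0<\lambda_1$, rotate $(\lambda_1,\lambda_2)$ along its circle, with velocity $(u_1,u_2)=(-\lambda_2,\lambda_1)$. Move $a$ with constant velocity $\alpha$. The variance stays fixed, and
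$$
\dot K=z\Big\{\alpha+\sum_ju_j(R_{\lambda_j}-1)\Big\},\qquad 
\ddot K=2z^2\sum_j\big(u_j^2R_{\lambda_j}^2-\lambda_j^2R_{\lambda_j}\big).
$$
Since $Y$ vanishes on $R_{\lambda_1}$, $R_{\lambda_2}$ and their product, we get $\dot F=0$ and
$$
\ddot F=3\sum_ju_j^2D_j-\Delta(\alpha-u_1-u_2)^2-\theta\alpha^2 .
$$
Choose $\alpha=\Delta(u_1+u_2)/(\theta+\Delta)$. Then, by (12),
$$
\ddot F>3D(u_1^2+u_2^2)-D(u_1+u_2)^2>0 .
$$
This contradiction completes the proof. $\square$

### 6.3 Proofs of the bias results

Let $G_s(t)=\mathbb E\chi((e-t)/s)$, so that $L_{P_0}(f,s)=\mathbb E\,G_s((f-f_0)(X))$. The function $G_s$ is even, $|G_s'|\le1$, and its fourth derivative is bounded uniformly in $s$.

**Lemma 6.2.** *Under C1 and C2, $G_s(t)\le A(s)e^{-\tau(s)t^2/2}$, with equality for the Welsch loss.*

*Proof.* Let $W$ have density proportional to $\chi(x/s)e^{-x^2/2}$. Then
$$
G_s(t)=A(s)e^{-t^2/2}\,\mathbb E\cosh(tW),\qquad \mathbb EW^2=1-\tau(s).
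$$
As in Nayar and Oleszkiewicz (2012), (B) shows that the sequence $\mathbb EW^{2j}/(2j-1)!!$ is log-concave. Hence $\mathbb EW^{2j}\le(2j-1)!!\,(\mathbb EW^2)^j$, and $\mathbb E\cosh(tW)\le\exp(t^2\,\mathbb EW^2/2)$. For the Welsch loss, $W$ is normal and equality holds. $\square$

Combining this lemma with Theorem 3.1, we get for every $P$ in the neighbourhood
$$
L_P(f,s)\le(1-\varepsilon)A(s)\,\Lambda\big(\tau(s)d(f)^2\big)+\varepsilon. \tag{14}
$$
If $s$ is bounded and $L_P(f,s)$ exceeds $\varepsilon$ by a fixed amount, then $(f-f_0)(X)$ has bounded variance, and hence bounded mean. So $f$ lies in a compact subset of $\mathcal Q(V)$. This gives the existence of the optimizers used below.

The lower bounds use outliers of increasing leverage, following Martin, Yohai and Zamar (1989). Fix $f_1\in\mathcal Q(V)$, a direction $u\in V$ with $\langle u,\Gamma u\rangle=1$, and a parabola $H(t)=\lambda t^2+a$. We also write $H$ for the element $x\mapsto H(\langle u,x-\mu\rangle)$ of $\mathcal Q(V)$. Let $P_n^*$ be the law of
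$$
x=\mu+ng\,\Gamma u,\qquad y=f_1(x)+H(ng),
$$
and let $P_n=(1-\varepsilon)P_0+\varepsilon P_n^*$. The function $f_1+H$ fits these outliers exactly.

**Lemma 6.3.** *Assume C1 and C2. Let $f_n\in\mathcal Q(V)$ and let $s_n$ be bounded. Suppose that, for some $\gamma>0$ and along a sequence $n\to\infty$,*
$$
L_{P_n}(f_n,s_n)\ge(1-\varepsilon)A(s_n)+\gamma .
$$
*Then the coefficient $\lambda_n$ of $t^2$ in $(f_n-f_1)(\mu+t\Gamma u)$ tends to $\lambda$. Moreover, $\liminf d(f_n)\ge\sqrt2|\lambda|-d(f_1)$.*

*Proof.* The clean observations contribute at most $(1-\varepsilon)A(s_n)$, so $L_{P_n^*}(f_n,s_n)\ge\gamma$. Under $P_n^*$, the residual is a quadratic polynomial in $g$ with leading coefficient $n^2(\lambda-\lambda_n)$. Assumption C2 gives $\chi(t)\le Ce^{-t^2/C}$ for some $C$, so Theorem 3.1 bounds the variance of this residual. Thus $\lambda_n\to\lambda$.

By orthogonality of the Hermite expansion, $\operatorname{Var}_{P_0}(f_n-f_1)(X)\ge2\lambda_n^2$. The triangle inequality gives the last claim. $\square$

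**Proof of Theorems 3.2 and 3.3.** We treat both settings together. Suppose that, for every $P$ in the neighbourhood, the candidate space contains an $f_1$ with $\mathbb E(f_1-f_0)^2(X)\le\delta^2$. In Theorem 3.2 we take $f_1=f_0$ and $\delta=0$.

*Approximation in Theorem 3.3.* We show that $\delta^2\le C/p$, uniformly in $P$. Comparing the criterion for the spatial median at $m$ and at $\mu$ gives
$$
\|m-\mu\|\le\frac{2\,\mathbb E\|X-\mu\|}{1-2\varepsilon}.
$$
Let $u$ be a unit vector orthogonal to $V_p(P)$. Since $\Gamma^{\rm s}(P)$ has trace at most one, $\langle u,\Gamma^{\rm s}(P)u\rangle\le1/p$. The Cauchy–Schwarz inequality under $P_0$ now gives
$$
\frac2\pi\langle u,\Gamma u\rangle\le\big(\mathbb E|\langle u,X-m\rangle|\big)^2\le\frac{\mathbb E\|X-m\|^2}{(1-\varepsilon)p}.
$$
So the projection $\Pi$ onto $V_p(P)$ satisfies $\|\Gamma^{1/2}(I-\Pi)\|_{\rm op}^2\le C/p$.

Let $f_1(x)$ be $f_0(\mu+\Pi(x-\mu))$ plus the constant that matches the means. The formula for $d$, together with
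$$
\Upsilon_0-\Pi\Upsilon_0\Pi=(I-\Pi)\Upsilon_0+\Pi\Upsilon_0(I-\Pi),
$$
gives $\delta^2\le C/p$.

*Upper bounds.* We have $L_P(f_1,s)\ge(1-\varepsilon)\{A(s)-\delta\}$. By (14), any maximizer $f$ of $L_P(\cdot,s)$ satisfies
$$
\Lambda\big(\tau(s)d(f)^2\big)\ge1-\frac{\varepsilon}{(1-\varepsilon)A(s)}-\frac{\delta}{A(s)} .
$$
For small $\delta$, define $s_\delta$ by $A(s_\delta)=A(\overline s)+\delta$. The same two inequalities give $\underline s\le\widehat s(P)\le s_\delta$. This yields the bounds for $T_s$ and $T_{\rm MM}$, on taking $\delta=0$ or letting $\delta\to0$. The bound for $T_{\rm S}$ follows in the same way from (14) and $L_P(T_{\rm S},s_\delta)\ge1/2$.

*Lower bounds.* In Theorem 3.2, take any admissible direction $u\in V$. In Theorem 3.3, take $u=\phi_1/\sqrt{\gamma_1}$. In that case the spatial median of $P_n$ is $\mu$ by symmetry, and
$$
\Gamma^{\rm s}(P_n)=(1-\varepsilon)\Gamma^{\rm s}(P_0)+\varepsilon\,\phi_1\otimes\phi_1 .
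$$
The operator $\Gamma^{\rm s}(P_0)$ has eigenfunctions $\phi_j$, with strictly decreasing eigenvalues
$$
\int_0^\infty\frac{\gamma_j}{1+2t\gamma_j}\prod_l(1+2t\gamma_l)^{-1/2}\,dt .
$$
Hence $V_p(P_n)=\operatorname{span}(\phi_1,\dots,\phi_p)$ for every $n$, and Lemma 6.3 applies in both settings.

Call a parabola $H$ *effective at scale $s$* if
$$
(1-\varepsilon)\,\mathbb E\,G_s(H(g))+\varepsilon>(1-\varepsilon)A(s). \tag{15}
$$
The value $L_{P_n}(f_1+H,s)$ is at least the left side of (15) minus $\delta$. Write $v=\operatorname{Var}H(g)$.

If $H$ is effective at $s$ and $\delta$ is small, Lemma 6.3 shows that $T_s$ has maximum bias at least $\sqrt v-\delta$.

If $H$ is effective at $\overline s$, then the left side of (15) exceeds $1/2$ at some $s'<\overline s$. For small $\delta$ we get $\widehat s(P_n)\le s'$, and so
$$
L_{P_n}(T_{\rm S},s')\ge\tfrac12>(1-\varepsilon)A(s').
$$
Lemma 6.3 gives the same lower bound for $T_{\rm S}$.

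For the Welsch loss, Lemma 6.2 is an equality. So an effective parabola at scale $s$ exists for every $v<b(s,\varepsilon)^2$. This proves the equalities and the limits for $T_s$ and $T_{\rm S}$.

For a general loss, a parabola with $\mathbb EH(g)=0$ satisfies
$$
\mathbb E\,G_s(H(g))=A(s)\{1-\tau(s)v/2\}+O(v^2).
$$
Lemma 6.1 gives $\Lambda^{-1}(1-x)\sim2x$ as $x\to0$. Together these prove Theorem 3.2(c).

It remains to treat $T_{\rm MM}$ with the Welsch loss. Choose $v$ with $b(\overline s,\varepsilon)^2<v<b(c\overline s,\varepsilon)^2$, and a parabola of variance $v$ that is effective at $c\overline s$. It is then effective at $cs$, with a uniform margin, for all $s$ in an interval $[s',s'']$ with $s'<\overline s<s''$.

For small $\delta$ we have $\widehat s(P_n)\le s''$. If $\widehat s(P_n)\le s'$ infinitely often, Lemma 6.3 would give $T_{\rm S}$ a maximum bias of at least $\sqrt v-\delta$. For small $\delta$ this contradicts the upper bound. So eventually $\widehat s(P_n)\in[s',s'']$, and Lemma 6.3 gives $\liminf d(T_{\rm MM}(P_n))\ge\sqrt v-\delta$. Letting $v\uparrow b(c\overline s,\varepsilon)^2$ completes the proof. $\square$

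**Proof of Proposition 3.4.** Fix $j>p$ and construct $P_n$ with $f_1=f_0$, $u=\phi_j/\sqrt{\gamma_j}$ and $H(t)=\varepsilon t^2/2$. As above,
$$
\Gamma^{\rm s}(P_n)=(1-\varepsilon)\Gamma^{\rm s}(P_0)+\varepsilon\,\phi_j\otimes\phi_j .
$$
The $p$-th eigenvalue of $\Gamma^{\rm s}(P_0)$ is less than $1/p$, and $(1-\varepsilon)/p\le\varepsilon$. Hence $V_p(P_n)=\operatorname{span}(\phi_1,\dots,\phi_{p-1},\phi_j)$.

Since $|G_s'|\le1$, we have for every $s$
$$
L_{P_n}(f_0+H,s)\ge(1-\varepsilon)A(s)+\varepsilon/2 .
$$
The $S$- and $MM$-functionals maximize $L_{P_n}(\cdot,s)$ at $s=\widehat s$ and $s=c\widehat s$, respectively, and $\widehat s\le\overline s$. Lemma 6.3 therefore gives
$$
\gamma_j\,\langle\phi_j,(\Upsilon(P_n)-\Upsilon_0)\phi_j\rangle\longrightarrow\varepsilon/2 .
$$
Since $\gamma_j\to0$ as $j\to\infty$, the error is unbounded. $\square$
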